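\documentclass{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assH}{H\hspace{-3pt}}
\newtheorem*{assR}{R}
\newtheorem*{assG}{G}
\newcommand{\X}{\mathsf X}
\newcommand{\V}{\mathsf V}
\newcommand{\W}{\mathsf W}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\mus}{\mu^\star}
\newcommand{\loss}{\mathfrak L}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\title{The Cost of Reversing a Markov Chain:\\ Discrete Diffusion Models with General Dynamics}
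\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast samplers for discrete diffusion models (DDMs) rely on a product or group structure of the noising process. For a general Markov chain, the available bounds on the number of score evaluations are at least linear in the number of jumps of that chain. We determine the true worst-case cost. Let $T$ bound the mean number of forward jumps, let $H$ bound the relative entropy of the data with respect to the invariant measure, and let $\eps^2$ bound the score and initialization errors. For reversible dynamics, the optimal number of evaluations at fixed accuracy is $\sqrt{TH}+\eps^2T$, up to logarithmic factors. The upper bound is attained by an explicit local sampler, with no curvature condition on the chain and no regularity condition on the data or on the estimated score. The lower bound holds for all adaptive algorithms, on chains of bounded degree. Without reversibility the cost is of order $T$, even for logarithmic $H$ and very accurate scores. For conjugation-invariant random walks on groups it is at most of order $H$.
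\end{abstract}

\section{Introduction}

A DDM corrupts data with a continuous-time Markov chain (CTMC), learns the rates of the time-reversed chain, and generates samples from these rates \citep{campbell22,lou24}. Its cost is the number of times the learned score is evaluated.

\citet{cdpr} set up this construction for general CTMCs and analyse three examples. One is the nearest-neighbour walk on $\mathbb Z_m^d$. They show that its score is a martingale along the backward dynamic, and obtain $\tilde O(dm^2)$ iterations at fixed accuracy. This example separates two quantities that agree, up to logarithms, for the usual uniform noising. The forward process makes about $dm^2$ \emph{jumps} before it mixes, but it dissipates at most $d\log m$ units of \emph{entropy}. This suggests the following question.

\begin{quote}
\emph{When a Markov chain is reversed from its scores, does one pay for the jumps it makes or for the entropy it dissipates?}
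\end{quote}

The answer depends on the symmetry of the chain. With $T$, $H$ and $\eps$ as in the abstract, the worst-case number of evaluations is as follows, at fixed accuracy and up to logarithmic factors.

\begin{center}
\begin{tabular}{lll}
\toprule
Forward dynamic & Score evaluations & Reference\\
\midrule
arbitrary & $T$, necessary and sufficient & Theorem~\ref{th:nonrev}\\
reversible & $\sqrt{TH}+\eps^2T$, necessary and sufficient & Theorems~\ref{th:upper} and~\ref{th:lower}\\
conjugation-invariant walk & $H$, sufficient & Theorem~\ref{th:group}\\
\bottomrule
\end{tabular}
\end{center}

The second line is our main result. With accurate scores, reversibility alone reduces the cost to the geometric mean of the two quantities. For instance, if the invariant measure is uniform and the number of states is polynomial in $T$, then $\tilde O(\sqrt T)$ evaluations suffice, whatever the geometry of the chain. No sampler does better on all reversible chains. The third line is a short consequence of the martingale argument of \citet{cdpr}. We include it because, next to our lower bound, it shows that the symmetry behind that argument can save an exponential factor.

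\textbf{Notation.} We write $\KL$ for the relative entropy, $\tv{\cdot}$ for the total variation distance, $\mu(g)=\sum_x\mu(x)g(x)$, $[n]=\{1,\dots,n\}$ and $\mathbf h(a)=a\log a-a+1$. Sums of jump rates exclude diagonal terms. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell^2$ of the counting measure, and $\avg$ is the uniform average. The relation $\lesssim$ hides universal constants, and $\tilde O,\tilde\Theta$ also hide logarithmic factors.

\section{Discrete diffusion models}

\subsection{Time reversal and score evaluations}

The forward process $(X_t)_{t\geq0}$ starts from the data distribution $\mus$ and has generator $q$.

\begin{assH}\label{H1}
The generator $q$ is irreducible on a finite set $\X$, and $\sum_yq(x,y)\leq1$ for all $x$.
\end{assH}

The bound on the rates only fixes the unit of time. In this unit, the horizon $T\geq3$ bounds the mean number of jumps. Let $\gamma$ be the invariant distribution, $\mu_t$ the law of $X_t$, and $f_t=\mu_t/\gamma$. We index everything by forward time, so generative processes run from $T$ towards $0$. The time reversal of $X$ jumps from $x$ to $y$ at rate $\tilde q(x,y)u_t(x,y)$, where
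\[
\tilde q(x,y)=\frac{\gamma(y)q(y,x)}{\gamma(x)},\qquad u_t(x,y)=\frac{f_t(y)}{f_t(x)} .
\]
By invariance, $\sum_y\tilde q(x,y)\leq1$. The function $u$ is the score. An estimate $\hat u$ is any positive measurable function, and its quality is measured by the usual entropic loss
\[
\loss=\int_0^T\mathfrak l(t)\dd t,\qquad \mathfrak l(t)=\sum_{x,y}\mu_t(x)\,\tilde q(x,y)\,\big[\hat u_t\,\mathbf h(u_t/\hat u_t)\big](x,y).
\]

\begin{assH}\label{H2}
$\KL(\mus|\gamma)\leq H$ and $\KL(\mu_T|\gamma)+\loss\leq\eps^2$, where $H\geq1$ and $\eps\in(0,1)$.
\end{assH}

A pair $(\mus,\hat u)$ satisfying \textbf{H\ref{H2}} is called \emph{admissible}. A \emph{sampler} is a randomized algorithm that knows $q,T,H,\eps$ and outputs a state. It may adaptively make \emph{evaluations}: an evaluation at $(t,x)\in(0,T]\times\X$ returns $\hat u_t(x,y)$ for all $y$ with $\tilde q(x,y)>0$. All other computation is free. The \emph{cost} of a sampler is its expected number of evaluations, and its \emph{error} is the total variation distance from its output law to $\mus$. Both are taken in the worst case over admissible pairs.

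\subsection{The current sampler}\label{sec:sampler}

Fix $\delta\in(0,1/2]$ and $\theta\in(0,1]$, and put $\ell=\log(T/\delta)$. Most jumps of the time reversal may be cancelled by jumps in the opposite direction. We keep the net probability current and only a fraction $\theta$ of the remaining traffic. Define
\[
\psi(a)=\theta a+(1-\theta)(a-1)_+,\qquad r_t(x,y)=\tilde q(x,y)\,\psi(u_t(x,y)),\qquad
b_t(x)=\theta+\sum_y\tilde q(x,y)\,|u_t(x,y)-1| .
\]
The total rate $r_t(x)=\sum_yr_t(x,y)$ is at most $b_t(x)$. We write $\hat r,\hat b$ for the same quantities computed from $\hat u$.

The difficulty is to simulate these rates without knowing where or when they are large. We do this by estimating an upper bound for them at each visited state. Let
\[
\Delta(s)=8(\sqrt{s\ell}+\ell),\qquad \varrho(s)=\frac{s}{20\Delta(s)},\qquad D=\lceil3\ell\rceil,\qquad J=4D^2 .
\]
Cut $[\delta,T]$ into \emph{windows} at the times $s_0=\delta$, $s_{i+1}=\min\{T,s_i+\varrho(s_i)/2\}$. Their number is
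\begin{equation}\label{eq:windows}
N\lesssim1+\int_\delta^T\frac{\dd s}{\varrho(s)}\lesssim\sqrt{T\ell}+\ell^2 .
\end{equation}
Draw $U$ uniformly in $[0,1]$. The \emph{test times} of a window $[s,s']$ are $\tau_j=s+(s'-s)(j+U)/J$, for $0\leq j<J$. The generative process starts from $Y^\star_T\sim\gamma$ and crosses the windows backwards as follows.
\begin{enumerate}
\item On entering a window, and after each jump, evaluate the score at the current state $x$ at all test times of the window. Set $B(x)=16\max_j\hat b_{\tau_j}(x)$.
\item Run a Poisson clock of rate $B(x)$. If it rings at a time $t$ of the window, evaluate the score at $(t,x)$. Jump to each $y$ with probability $\hat r_t(x,y)/\max\{B(x),\hat r_t(x)\}$, and otherwise stay at $x$.
\end{enumerate}
The output is $Y^\star_\delta$. Apart from the initial sample, the procedure only uses the rates $\tilde q(x,\cdot)$ at visited states.

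\section{Main results}

Upper bounds are stated with $\ell=\log(T/\delta)$ and lower bounds with $L=\log(T/\eps)$.

\subsection{Reversible dynamics}

\begin{assR}
The generator is reversible, that is, $\tilde q=q$.
\end{assR}

\begin{theorem}\label{th:upper}
Assume \textbf{H\ref{H1}}, \textbf{R} and $\eps\leq\delta/\ell$. Let
\[
\mathcal Q=\underbrace{\ell^2\sqrt{T(H+\ell)}+\ell^4}_{\text{following the current}}+\underbrace{\ell^4\,\eps^2T/\delta^2}_{\text{absorbing the score error}} .
\]
Run the current sampler with $\theta=(\ell\eps/\delta)^2$, and halt it if it reaches $\mathcal Q/\delta$ evaluations. Its error is $\lesssim\delta$ and its cost is $\lesssim\mathcal Q$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

Neither term can be improved by more than logarithmic factors at fixed accuracy.

\begin{theorem}\label{th:lower}
There is a universal constant $C$ with the following property. If $CL\leq H\leq T/(CL)$, there is a generator satisfying \textbf{H\ref{H1}} and \textbf{R}, with at most seven neighbours per state, for which every sampler with error at most $10^{-3}$ has cost at least
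\[
\frac{\sqrt{TH}+\eps^2T}{CL^2}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

\begin{corollary}
Fix $a>0$. Let $T$ be large, $T^{-a}\leq\eps\leq c/\log T$ and $C_a\log T\leq H\leq T$, where $c$ is universal and $C_a$ depends only on $a$. In the worst case over generators satisfying \textbf{H\ref{H1}} and \textbf{R}, the optimal cost of sampling with error $10^{-3}$ is $\tilde\Theta(\sqrt{TH}+\eps^2T)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:upper} with a small constant $\delta$, and Theorem~\ref{th:lower} with $\min\{H,T/(CL)\}$ in place of $H$.
\end{proof}

\begin{remark}
The first term of the lower bound depends on $\eps$ only through $L$. It therefore persists, up to a factor $T^{o(1)}$, for errors as small as $\exp(-T^{o(1)})$. The theorem does not cover exact scores, and we do not claim that the dependence on $\delta$ in Theorem~\ref{th:upper} is optimal. The bounds are sharp in terms of $T,H,\eps$ only. The chain that forces $\sqrt{TH}$ evaluations is built for the purpose and has a very large state space, so better bounds involving $|\X|$ are not excluded.
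\end{remark}

\subsection{Non-reversible dynamics}

Without \textbf{R}, plain uniformization is already optimal up to logarithms.

\begin{theorem}\label{th:nonrev}
\emph{(i)} Under \textbf{H\ref{H1}}, there is a sampler with error $\lesssim\eps+\delta$ and cost $\lesssim T+\ell^2$.

\emph{(ii)} There is a universal constant $C$ such that, if $T\geq CL$ and $H\geq20L$, some generator on at most $T$ states satisfies \textbf{H\ref{H1}} and forces every sampler with error at most $1/10$ to have cost at least $T/(CL)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:others}.
\end{proof}

\subsection{Random walks on groups}

\begin{assG}
$\X$ is a group and $q(x,gx)=\nu(g)$, where $\nu$ is invariant under inversion and conjugation.
\end{assG}

\begin{theorem}\label{th:group}
Under \textbf{H\ref{H1}} and \textbf{G}, the frozen-score scheme of \citet{cdpr}, run on a randomly shifted geometric grid, has error $\lesssim\eps+\delta$ and uses at most $1+H\ell/\delta^2$ evaluations.
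\end{theorem}
\begin{proof}
See Section~\ref{sec:others}.
\end{proof}

For the walk on $\mathbb Z_m^d$ we may take $H=d\log m$ and $T=\tilde O(dm^2)$, so the cost is polylogarithmic in $m$. In general, when $H$ and $L$ are of order $\log T$, a walk satisfying \textbf{G} needs $O(\log^2T)$ evaluations at fixed accuracy. A reversible chain with the same parameters may need $T^{1/2-o(1)}$.

\section{Related works}

\paragraph*{General rate matrices}
\citet{chenying} analysed uniformization for DDMs on the hypercube. \citet{ren} treated uniformization and $\tau$-leaping for general symmetric rate matrices, under regularity conditions on the score. These costs are at least linear in $T$. We know of no earlier bound sublinear in $T$ that holds for all reversible chains.

\paragraph*{Product dynamics}
The martingale property of the score underlies the results of \citet{pham} and \citet{cdpr}, and the $\tilde O(d)$ bound of \citet{dhw1} for uniform noising. \citet{dhw2} and \citet{chenwang} replace $d$ by the dual total correlation of the data. These results use the independence of the coordinates of the noise. For uniform noising of generic data, $H$ and $T$ are both of order $d$ up to logarithms, and Theorem~\ref{th:upper} does not improve on them. Its gain appears when $H\ll T$.

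\paragraph*{Probability flows and speed limits}
The rates $r_t$ are not new. For $\theta=0$ they are the discrete probability flow of \citet{zhang}; see also \citet{gourevitch}. A tunable amount of balanced traffic appears in \citet{campbell24}, and its effect on errors is studied by \citet{yuan}. The estimate in Lemma~\ref{lem:speed} is the thermodynamic speed limit of \citet{shiraishi}, a type of inequality that \citet{foresti} use to design time grids for DDMs. It counts jumps and not evaluations. What we add is the passage from one to the other, by thinning \citep{lewis} with an estimated envelope, under a loss that is only controlled on average. For Gaussian noising, \citet{settling} also tune the amount of noise and use polynomial approximation in time. They obtain $\tilde O(\sqrt d+\theta d)$ evaluations with score error amplified by $\theta^{-1/2}$, and prove that this is optimal. Our choice of $\theta$ is the discrete counterpart of theirs.

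\paragraph*{Lower bounds}
The bounds of \citet{xunprice}, \citet{chenwang} and \citet{settling} concern Gaussian, uniform or masked noising, and hide a critical noise level. In our examples all noise levels carry the same information, and what is hidden is the place where a current enters a graph. The graphs are the $\mathbb Z_2$-homology covers used in metric geometry by \citet{ags} and \citet{ostrovskii}.

\section{Proofs}

The two main theorems rest on the following ideas.
\begin{itemize}
\item The net current of a reversible chain has total size at most $\sqrt{2TH}$. On each window it is close to a polynomial in time, so a few evaluations bound it on the whole window.
\item On a tree, the current emitted by sparse sources can be masked by a slowly varying Gaussian field. Finding one source then takes about $\sqrt T$ evaluations. Placing about $H$ such problems in series gives $\sqrt{TH}$.
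\end{itemize}

\subsection{Upper bound for reversible dynamics}\label{sec:upper}

\subsubsection{Size and regularity of the current}

Let $Y$ be the process run backwards from $Y_T\sim\mu_T$ to time $\delta$ with the exact rates $r_t$.

\begin{lemma}\label{lem:speed}
Under \textbf{H\ref{H1}}, \textbf{H\ref{H2}} and \textbf{R}, $Y_t\sim\mu_t$ for all $t\in[\delta,T]$, and $\int_0^T\mu_t(b_t)\dd t\leq\theta T+\sqrt{2TH}$.
\end{lemma}
\begin{proof}
The weights $c(x,y)=\gamma(x)q(x,y)$ are symmetric. Since $\psi(a)-a\psi(1/a)=a-1$,
\[
\mu_t(x)r_t(x,y)-\mu_t(y)r_t(y,x)=c(x,y)\,(f_t(y)-f_t(x)).
\]
The sum over $y$ of the right side is $\partial_t\mu_t(x)$, so $\mu_t$ solves the Kolmogorov equation of $Y$. Next,
\begin{equation}\label{eq:fisher}
\mathcal I(t):=-\frac{\dd}{\dd t}\KL(\mu_t|\gamma)=\frac12\sum_{x,y}c(x,y)(f_t(y)-f_t(x))\log\frac{f_t(y)}{f_t(x)} .
\end{equation}
We have $(a-a')^2\leq\frac{a+a'}2(a-a')\log(a/a')$ and $\sum_{x,y}c(x,y)f_t(x)\leq1$. By the Cauchy--Schwarz inequality,
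\[
\mu_t(b_t)-\theta=\sum_{x,y}c(x,y)|f_t(y)-f_t(x)|\leq\sqrt{2\mathcal I(t)} .
\]
Integrate, using $\int_0^T\mathcal I\leq H$ and the Cauchy--Schwarz inequality again.
\end{proof}

The next two lemmas do not use \textbf{R}. Put $e_t(x)=\sum_y\tilde q(x,y)(\sqrt{u_t}-\sqrt{\hat u_t})^2(x,y)$.

\begin{lemma}\label{lem:error}
Under \textbf{H\ref{H1}} and \textbf{H\ref{H2}}, $\int_0^T\mu_t(e_t)\dd t\leq\eps^2$, and pointwise
\[
\sum_y(\sqrt{r_t}-\sqrt{\hat r_t})^2(\cdot,y)\leq\frac{e_t}\theta,\qquad b_t\leq2\hat b_t+\frac{2e_t}\theta,\qquad \hat b_t\leq2b_t+\frac{2e_t}\theta .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\hat u\,\mathbf h(u/\hat u)\geq(\sqrt u-\sqrt{\hat u})^2$. Since $0\leq\psi'\leq1$ and $\psi(a)\geq\theta a$, the map $a\mapsto\sqrt{\psi(a^2)}$ is $\theta^{-1/2}$-Lipschitz, which gives the second. With $v=|\sqrt u-\sqrt{\hat u}|$,
\[
|u-\hat u|\leq v^2+2v\sqrt{\hat u}\leq2v^2/\theta+\theta\hat u\leq2v^2/\theta+\theta+|\hat u-1| .
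\]
Summing against $\tilde q(x,\cdot)$ gives $b_t-\hat b_t\leq2e_t/\theta+\hat b_t$. The last inequality is symmetric.
\end{proof}

\begin{lemma}\label{lem:window}
Assume \textbf{H\ref{H1}}. For each window $I=[s,s']$ there are a set of \emph{good} states and a function $\xi\geq0$ with $\sum_x\xi(x)\lesssim\e^{-2\ell}$ such that, for all $t,t'\in I$ and every value of $U$:
\begin{enumerate}
\item[(a)] if $x$ is good, $\mu_{t'}(x)\leq2\mu_t(x)$ and $\sum_y\tilde q(x,y)u_t(x,y)\leq1+1/\varrho(s)$;
\item[(b)] if $x$ is good, $b_t(x)\leq4\max_jb_{\tau_j}(x)+\xi(x)/\mu_t(x)$;
\item[(c)] if $x$ is not good, $\mu_t(x)(1+b_t(x))\leq\xi(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Delta=\Delta(s)$ and $\varrho=\varrho(s)$. The measures $\nu_k=\mus(\mathrm{Id}+q)^k$ are probabilities, and $\mu_z=\sum_k\pi_k(z)\nu_k$ with $\pi_k(z)=\e^{-z}z^k/k!$ is entire in $z$. Let $|z-s|\leq\varrho$ and $v=(z-s)/s$. Then $|v|\leq1/(20\Delta)$ and $s\leq\Delta^2$, so
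\[
\Big|\log\frac{\pi_k(z)}{\pi_k(s)}\Big|=\big|(k-s)\log(1+v)+s(\log(1+v)-v)\big|\leq\frac{|k-s|}{10\Delta}+\frac1{400}.
\]
Separating the indices with $|k-s|\leq\Delta$ from the others, we obtain
\begin{equation}\label{eq:disc}
|\mu_z(x)-\mu_s(x)|\leq\frac{\mu_s(x)}8+2\omega(x),\qquad \omega(x)=\sum_{|k-s|>\Delta}\e^{|k-s|/\Delta}\pi_k(s)\nu_k(x).
\end{equation}
By Bernstein's inequality, a Poisson variable of mean $s$ deviates from $s$ by more than $j\Delta$ with probability at most $2\e^{-5j\ell}$, for $j\geq1$. Hence $\sum_x\omega(x)\lesssim\e^{-5\ell}$. Call $x$ good if $\omega(x)\leq\mu_s(x)/16$. We shall use the Kolmogorov equation in the form
\begin{equation}\label{eq:inflow}
\mu_t(x)\sum_y\tilde q(x,y)u_t(x,y)=\sum_y\mu_t(y)q(y,x)\leq\mu_t(x)+\partial_t\mu_t(x).
\end{equation}

If $x$ is good, then $|\mu_z(x)-\mu_s(x)|\leq\mu_s(x)/4$ on the disc. Cauchy's estimate gives $|\partial_t\mu_t(x)|\leq\mu_s(x)/(2\varrho)$ on $I$, and (a) follows. If $x$ is not good, then $|\mu_z(x)|\leq20\omega(x)$ on the disc, and the same argument gives $\mu_t(x)(1+b_t(x))\lesssim(1+1/\varrho)\omega(x)$. Since $1/\varrho\lesssim\ell/\delta\leq\e^{2\ell}$, this proves (c).

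For (b), consider the $\ell^1$-valued entire function $F_x(z)=(\mu_z(y)q(y,x)-\mu_z(x)\tilde q(x,y))_{y\neq x}$. For real $t$, $\|F_x(t)\|_1=\mu_t(x)(b_t(x)-\theta)$. By \eqref{eq:disc}, the maximum $S(x)$ of $\|F_x\|_1$ on the disc satisfies $\sum_xS(x)\lesssim1$. The Taylor polynomial $P$ of $F_x$ at $s$ of degree $D$ is within $2^{-D}S(x)$ of $F_x$ on $I$.

Markov's inequality for polynomials, applied to each linear functional of $P$, gives $\sup_I\|P'\|_1\leq2D^2|I|^{-1}\sup_I\|P\|_1$. Every point of $I$ is within $|I|/(4D^2)$ of a test time, so $\sup_I\|P\|_1\leq2\max_j\|P(\tau_j)\|_1$. Therefore
\[
\|F_x(t)\|_1\leq2\max_j\|F_x(\tau_j)\|_1+3\cdot2^{-D}S(x).
\]
Together with (a) and $2^{-D}\leq\e^{-2\ell}$, this proves (b).
\end{proof}

\subsubsection{Convergence proof}

We use the bound of total variation by the Hellinger process \citep{kls}; see also \citet[Section V.4]{js}. For two jump processes $Z,Z'$ on a finite set, with the same initial law and bounded rates $a_t,a_t'$, it states that
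\begin{equation}\label{eq:hellinger}
\tv{\mathrm{Law}(Z)-\mathrm{Law}(Z')}^2\lesssim\E\int\sum_y\big(\sqrt{a_t}-\sqrt{a_t'}\big)^2(Z_t,y)\dd t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We first ignore the halting rule. For every window $I$ and every $g\geq0$,
\begin{equation}\label{eq:shift}
|I|\;\E\sum_jg(\tau_j)=J\int_Ig(t)\dd t .
\end{equation}

\emph{Error.} Given $U$, the process $Y^\star$ has rates $r^\star_t(x,y)=\hat r_t(x,y)\min\{1,B(x)/\hat r_t(x)\}$. By Lemma~\ref{lem:error} and $(\sqrt a-\sqrt{a'})^2\leq|a-a'|$,
\[
\sum_y(\sqrt{r_t}-\sqrt{r^\star_t})^2(x,y)\leq\frac{2e_t(x)}\theta+2\,(\hat b_t(x)-B(x))_+ .
\]
At a good state, Lemmas~\ref{lem:error} and~\ref{lem:window}(b) give
\[
\hat b_t\leq8\max_jb_{\tau_j}+\frac{2\xi}{\mu_t}+\frac{2e_t}\theta\leq B+\frac{16}\theta\sum_je_{\tau_j}+\frac{2\xi}{\mu_t}+\frac{2e_t}\theta .
\]
At any other state, $\hat b_t\leq2\xi/\mu_t+2e_t/\theta$ by Lemma~\ref{lem:window}(c). Multiply by $\mu_t$, use $\mu_t\leq2\mu_{\tau_j}$ at good states, and apply \eqref{eq:shift}. Since $Y_t\sim\mu_t$, we get
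\[
\E\int_\delta^T\sum_y(\sqrt{r_t}-\sqrt{r_t^\star})^2(Y_t,y)\dd t\lesssim\frac{J\eps^2}\theta+T\e^{-2\ell}\lesssim\delta^2 .
\]
Moreover $\tv{\mu_T-\gamma}\leq\eps\leq\delta$ by Pinsker's inequality. Apply \eqref{eq:hellinger} conditionally on $U$. We can then couple $Y$ and $Y^\star$, with $Y$ independent of $U$, so that the paths differ with probability $\lesssim\delta$. Finally $\tv{\mu_\delta-\mus}\leq\delta$ by \textbf{H\ref{H1}}.

\emph{Cost.} If $Y$ visits a state that is not good during $I=[s,s']$, it either jumps out of that state or is still there at time $s$. By Lemma~\ref{lem:window}(c), this has probability $\lesssim(1+|I|)\e^{-2\ell}$. Let $\mathcal A$ be the event that $Y=Y^\star$ and that only good states are visited. By \eqref{eq:windows}, $\PP(\mathcal A^c)\lesssim\delta$.

The sampler makes $J$ evaluations per window, $J+1$ per jump, and one per rejected ring. Given $(U,Y^\star)$, the rejected rings form a Poisson process of intensity at most $B(Y_t^\star)$. At good states, $\mu_tB\leq32\sum_j\mu_{\tau_j}\hat b_{\tau_j}$. By \eqref{eq:shift} and Lemmas~\ref{lem:speed} and~\ref{lem:error}, the number $\mathcal N$ of evaluations satisfies
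\[
\E[\mathcal N\one_{\mathcal A}]\lesssim J\Big(N+\int_0^T\mu_t(b_t+\hat b_t)\dd t\Big)\lesssim\ell^2\Big(N+\theta T+\sqrt{TH}+\frac{\eps^2}\theta\Big)\lesssim\mathcal Q .
\]
Thus $\PP(\mathcal N\geq\mathcal Q/\delta)\lesssim\delta$ and $\E\min\{\mathcal N,\mathcal Q/\delta\}\lesssim\mathcal Q$. This proves both claims for the halted sampler.
\end{proof}

\subsection{Lower bound for reversible dynamics}\label{sec:lower}

For an integer $n$ with $1\leq n\leq H/(22L)$, set
\begin{equation}\label{eq:param}
\iota=\eps/T=\e^{-L},\qquad\lambda=4L/T,\qquad\beta=\iota^{10},\qquad\kappa=n\lambda .
\end{equation}
Under the assumptions of Theorem~\ref{th:lower}, $\kappa L\leq1/C$ and $T\geq C^2$. We take $C$ as large as needed.

\subsubsection{A graph on which sources can be masked}

On a cubic graph with simple random walk kernel $\mathsf P$, let
\[
R=\kappa\big(\kappa+\tfrac12(\mathrm{Id}-\mathsf P)\big)^{-1}.
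\]
This symmetric Markov kernel is the law of the walk after a geometric number of steps. An evaluation will reveal a few values of a source $\sigma$ and of its potential $R\sigma$. Part (b) of the next lemma says that any linear combination of such values is far more sensitive to a Gaussian field of covariance $K$ than to independent perturbations of $\sigma$, outside a small set.

\begin{lemma}\label{lem:graph}
Let $\kappa\in(0,1/18]$, $\tau>0$ and $M_0\in\mathbb N$. There are a finite connected cubic graph $\V$ with $|\V|\geq M_0$, a positive semidefinite kernel $K$ on $\V$ with unit diagonal, and an increasing map $A\mapsto A^+\supset A$ on sets of size at most $M_0$, with $|A^+|\leq2|A|$, such that:
\begin{enumerate}
\item[(a)] $\sum_{y\in\V}R(x,y)^2\leq100\kappa^2$ for all $x$;
\item[(b)] if $c_0,c_1$ are supported in $A$ and $w=c_0+Rc_1$, then
\[
\|w\one_{\V\setminus A^+}\|^2\leq120\kappa\,\big(\langle w,Kw\rangle+\tau^2\|c_0\|^2+\tau^2\|c_1\|^2\big).
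\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

We fix this graph for $\tau=\iota^2$ and $M_0=\lceil T\rceil$. Let $\W=[n]\times\V$ be the union of $n$ disjoint copies of $\V$, and call its elements \emph{sites}. The objects $R$, $K$ and $A^+$ are extended to $\W$ copy by copy, so (a) and (b) still hold.

\subsubsection{The forward process and its marginals}

A state is a triple $(i,s,x)\in\{0,\dots,n+1\}\times\{+,-\}^n\times\V^n$. The index $i$ is a cursor, which selects the coordinate being noised. The generator $q^0$ has the following moves.
\begin{itemize}
\item If $i=0$, the cursor moves to $1$ at rate $\lambda$.
\item If $i\in[n]$ and $s_i=+$, then $x_i$ makes a simple random walk step at rate $1/2$.
\item If $i\in[n]$, then at rate $\kappa+\lambda$ the cursor moves to $i+1$ and $s_i$ is redrawn uniformly.
\end{itemize}
Let $q=q^0+q^1$, where $q^1$ contains the reverse of each cursor transition, at $\beta$ times its rate. Then $q$ satisfies \textbf{H\ref{H1}}, is reversible for $\gamma(i,s,x)\propto\beta^{-i}$, and has at most seven neighbours per state.

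Call a pair $(\sigma,\phi)$ of functions on $\W$ \emph{regular} if $1/2\leq\sigma\leq1/\kappa$ and $1/2\leq\phi\leq3/2$. For such a pair, $j\in[n]$ and $v\in\V$, define
\[
a_j(+,v)=\sigma(j,v),\qquad\bar a_j(+,v)=\phi(j,v),\qquad a_j(-,v)=\bar a_j(-,v)=2-\phi(j,v),
\]
and let $\bar a_0=a_{n+1}=\bar a_{n+1}=1$. Put
\[
p_0(t)=\tfrac14\e^{-\lambda t},\qquad p_i=\tfrac1n(1+\tfrac1n)^{i-1}p_0\quad(i\in[n]),\qquad p_{n+1}=1-(1+\tfrac1n)^np_0,
\]
\begin{equation}\label{eq:m}
m_t(i,s,x)=\frac{p_i(t)}{(2|\V|)^n}\;\bar a_i(s_i,x_i)\prod_{j=i+1}^na_j(s_j,x_j).
\end{equation}
The sign $-$ is there to make $\bar a_i$ average to one over $s_i$, so that coordinate $i$ is exactly uniform once the cursor has left it. The ratios of $m_t$ across a walk step $x_i\to v$ and across a cursor step $i\to i+1$ are respectively
\begin{equation}\label{eq:ratios}
\frac{\phi(i,v)}{\phi(i,x_i)}\qquad\text{and}\qquad\frac{p_{i+1}(t)}{p_i(t)}\cdot\frac{\bar a_{i+1}(s_{i+1},x_{i+1})}{a_{i+1}(s_{i+1},x_{i+1})\,\bar a_i(s_i,x_i)} .
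\end{equation}

\begin{lemma}\label{lem:chain}
Let $(\sigma,\phi)$ and $(\hat\sigma,\hat\phi)$ be regular, with $\phi=R\sigma$, and let $m_t,\hat m_t$ be given by \eqref{eq:m}. Set $\mus=m_0$ and $\hat u_t(z,z')=(\hat m_t/\gamma)(z')/(\hat m_t/\gamma)(z)$. Then $\mus$ is a probability, $\KL(\mus|\gamma)\leq H$, and
\begin{equation}\label{eq:lossbound}
\KL(\mu_T|\gamma)+\loss\lesssim\iota^3+\lambda^{-1}\avg_\W\big[(\hat\sigma-\sigma)^2+(\hat\phi-\phi)^2\big].
\end{equation}
Each evaluation is determined by the values of $\hat\sigma$ and $\hat\phi$ at no more than six sites.
\end{lemma}
\begin{proof}
The last claim is read from \eqref{eq:ratios}.

\emph{Marginals.} Since $R$ preserves averages, $a_j$ and $\bar a_j$ have average one, so $m_t$ is a probability. We check that $\partial_tm_t=m_tq^0$. This is clear in layer $i=0$. In layer $n+1$ it reduces to $p_{n+1}'=(\kappa+\lambda)p_n$. For $i\in[n]$, we have $\lambda p_0=\kappa p_1$ and $(\kappa+\lambda)p_{i-1}=\kappa p_i$ when $i\geq2$. The inflow into layer $i$ is therefore $\kappa p_i(2|\V|)^{-n}\prod_{j\geq i}a_j$. The equation becomes $(\kappa+\frac12\one_{s_i=+}(\mathrm{Id}-\mathsf P))\bar a_i=\kappa a_i$, which holds because $\phi=R\sigma$.

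For $t\leq T$, the second ratio in \eqref{eq:ratios} is $\lesssim n\e^{\lambda T}\leq\iota^{-5}$. Hence $|m_tq^1|\leq C_1\iota^5m_t$ for a universal $C_1$. Thus $\e^{\pm C_1\iota^5t}m_t$ are a supersolution and a subsolution of the Kolmogorov equation for $q$, and
\begin{equation}\label{eq:compare}
|\log(\mu_t/m_t)|\lesssim\iota^4\qquad(t\leq T).
\end{equation}

\emph{Entropy.} We have $\max f_t\leq\max f_0\leq\kappa^{-n}\beta^{-n-1}/(1-\beta)\leq\e^{22nL}\leq\e^H$, which bounds $\KL(\mus|\gamma)$. By \eqref{eq:compare}, $\log f_T\lesssim\iota^4$ on the last layer, and the other layers have $\mu_T$-mass $\lesssim\iota^4$. So $\KL(\mu_T|\gamma)\lesssim\iota^4H\leq\iota^3$.

\emph{Loss.} Let $\chi(v)=v+1/v-2$, which dominates $v-1-\log v$. Then
\[
\loss\leq\int_0^T\sum_{z,z'}\mu_t(z')q(z',z)\,\chi\big(\hat u_t(z,z')/u_t(z,z')\big)\dd t .
\]
Since $\chi(\e^y)=4\sinh^2(y/2)$, we have $\chi(vv')\lesssim\chi(v)+\chi(v')$ when $v'$ stays in a fixed compact subset of $(0,\infty)$. Also $\chi(a/\hat a)\leq4(a-\hat a)^2$ for $a,\hat a\geq1/2$. By \eqref{eq:ratios} and \eqref{eq:compare}, $\hat u_t/u_t$ is $\e^{O(\iota^4)}$ times at most three such ratios, all but one of which lie in $[1/3,3]$. So on each edge, $\chi(\hat u_t/u_t)$ is $\lesssim\iota^8$ plus the sum of $\mathrm{err}=(\hat\sigma-\sigma)^2+(\hat\phi-\phi)^2$ over the sites involved.

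The term $\iota^8$ contributes $\lesssim T\iota^8$. For the rest we may replace $\mu_t$ by $m_t$. For walk steps in layer $i$, we have $\int_0^Tp_i\leq1/\kappa$ and $x_i$ is uniform, so they contribute $\lesssim\kappa^{-1}\avg_\V\mathrm{err}(i,\cdot)$. The cursor steps $i\to i+1$ have total flux at most one. Under this flux, $x_i$ is uniform and $x_{i+1}$ has density at most $1/\kappa$. They contribute $\lesssim\kappa^{-1}\avg_\V[\mathrm{err}(i,\cdot)+\mathrm{err}(i+1,\cdot)]$, where indices outside $[n]$ are omitted. Each reverse cursor step has smaller flux than the forward one, because $\beta\iota^{-5}$ is small. Summing over $i$ and using $n/\kappa=1/\lambda$ gives \eqref{eq:lossbound}.
\end{proof}

\subsubsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{Step 1: random data with sparse spikes.} Let $h$ satisfy
\begin{equation}\label{eq:h}
h\geq10^3,\qquad h\kappa L\leq1/500,
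\end{equation}
and put $\rho=1/(16nh)$. Independently at each site, let $\zeta=h$ with probability $\rho$ and $\zeta=0$ otherwise. Let $\eta$ be either zero or an independent centred Gaussian field with covariance $K/(128L)$. Define
\[
\zeta'=\zeta\one_{R\zeta\leq1/4},\qquad\eta'=\max\{-\tfrac14,\min\{\eta,\tfrac14\}\},\qquad\sigma=1+\eta'+\zeta',\qquad\phi=R\sigma .
\]
At a positive maximum of $R\zeta'$, the definition of $R$ gives $\zeta'\geq R\zeta'>0$, hence $R\zeta'\leq R\zeta\leq1/4$ there. Thus $R\zeta'\leq1/4$ everywhere, and $(\sigma,\phi)$ is regular.

At each site, $R\zeta$ has mean $h\rho\leq1/16$. By Lemma~\ref{lem:graph}(a), it is a sum of independent terms in $[0,10\kappa h]$. Chernoff's bound gives $\PP(R\zeta>1/4)\leq\e^{-1/(80\kappa h)}\leq\iota^6$. With $h\leq T$ and the Gaussian tail bound, we obtain at each site
\begin{equation}\label{eq:trunc}
\E(\zeta-\zeta')^2+\E(\eta-\eta')^2\lesssim\iota^4 .
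\end{equation}

Let $\mathsf S$ be the set of states $(i,s,x)$ such that $\zeta(j,x_j)>0$ for some $j$. Given $\zeta=h$ at a site, the mean of $R\zeta$ there is at most $1/16+10\kappa h\leq1/8$. By Markov's inequality, $\E\zeta'\geq h\rho/2$. Under $\mus$, layer $0$ has mass $1/4$ and independent coordinates, and in that layer $x_j$ is a spike with probability at least $\frac12\avg_\V\zeta'(j,\cdot)$. The copies of $\V$ are independent, so
\[
\E\,\mus(\mathsf S)\geq\tfrac14\big(1-(1-\tfrac1{64n})^n\big)\geq\tfrac1{300}.
\]

\emph{Step 2: reduction.} In Steps 3 and 4 we choose a random regular pair $(\hat\sigma,\hat\phi)$ such that the input of Lemma~\ref{lem:chain} is admissible with probability at least $1-10^{-3}$. Take a sampler with error at most $10^{-3}$ and cost $Q$, and stop it if it exceeds $10^4Q$ evaluations. Its output lies in $\mathsf S$ with probability at least $1/300-2\cdot10^{-3}-10^{-4}>10^{-3}$. It reads at most $12\cdot10^4Q$ entries of $(\hat\sigma,\hat\phi)$.

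We will show that any algorithm reading $M\leq M_0$ entries satisfies
\begin{equation}\label{eq:goal}
\PP(\text{output}\in\mathsf S)\leq(2M+n)\rho+O(\sqrt{M\rho}).
\end{equation}
Since $n\rho\leq10^{-4}$ and $1/\rho\leq M_0$, this implies $Q\gtrsim1/\rho=16nh$. By conditioning on its random seed, we may assume that the algorithm is deterministic.

\emph{Step 3: the term $\sqrt{TH}$.} Take $n=\lfloor H/(22L)\rfloor$, $h=(\kappa L)^{-1/2}$ and $\eta$ Gaussian. Condition \eqref{eq:h} holds because $\kappa L\leq1/C$. Let
\[
O_0=\eta+\zeta+Z_0,\qquad O_1=R(\eta+\zeta)+Z_1,
\]
where $Z_0,Z_1$ are independent Gaussian white noises on $\W$ of variance $\tau^2/(128L)$. Let $\hat\sigma$ and $\hat\phi$ be the projections of $1+O_0$ on $[1/2,1/\kappa]$ and of $1+O_1$ on $[1/2,3/2]$. Projection can only reduce the errors, and $R$ is a contraction of $\ell^2$. By \eqref{eq:trunc}, the right side of \eqref{eq:lossbound} has expectation $\lesssim\iota^3\leq\eps^2/T^3$. Markov's inequality gives the required admissibility.

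We let the algorithm read $M$ distinct entries of $(O_0,O_1)$, which can only help it. Let $A_k$ be the set of sites of the first $k$ entries. Apply the Gram--Schmidt procedure to these entries, for the covariance of their Gaussian parts. The $k$-th entry is replaced by
\[
G_k=\langle c_0^k,O_0\rangle+\langle c_1^k,O_1\rangle ,
\]
where $c_0^k,c_1^k$ are supported in $A_k$. The variables $G_1,\dots,G_k$ determine the first $k$ entries, so $A_k$, $c_0^k$ and $c_1^k$ are functions of $G_1,\dots,G_{k-1}$. Put $w_k=c_0^k+Rc_1^k$. Given $\zeta$ and $G_1,\dots,G_{k-1}$, the variable $G_k$ is Gaussian with mean $\langle w_k,\zeta\rangle$ and variance one. The normalization reads
\[
\langle w_k,Kw_k\rangle+\tau^2\|c_0^k\|^2+\tau^2\|c_1^k\|^2=128L .
\]
By Lemma~\ref{lem:graph}(b), the function $\tilde w_k=w_k\one_{\W\setminus A_k^+}$ satisfies $\|\tilde w_k\|^2\lesssim\kappa L$.

Define two further laws $\PP'$ and $\PP''$ of $(\zeta,G_1,\dots,G_M)$. Both keep the law of $\zeta$ and the maps giving $A_k$ and $w_k$. Under $\PP'$ the conditional mean of $G_k$ is $\langle\tilde w_k,\zeta\rangle$, and under $\PP''$ it is $\langle\tilde w_k,h\rho\one\rangle$. Let $\mathcal E$ be the event that $\zeta$ vanishes on $A_M^+$ and at the $n$ sites of the output.

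The sets $A_k^+$ increase with $k$. Hence the densities of $\PP$ and $\PP'$ agree on $\mathcal E$, and $\PP(\mathcal E^c)=\PP'(\mathcal E^c)$. Under $\PP''$, the sequence $(G_k)$ is independent of $\zeta$. This gives $\PP''(\mathcal E^c)\leq(2M+n)\rho$ and, by the chain rule,
\[
\KL(\PP''|\PP')=\frac12\sum_{k=1}^M\E''\langle\tilde w_k,\zeta-h\rho\one\rangle^2\leq\frac{h^2\rho}2\sum_{k=1}^M\E''\|\tilde w_k\|^2\lesssim Mh^2\rho\kappa L=M\rho .
\]
Pinsker's inequality now gives \eqref{eq:goal}. We conclude that
\begin{equation}\label{eq:first}
Q\gtrsim nh=\frac{\sqrt{nT}}{2L}\gtrsim\frac{\sqrt{TH}}{L^{3/2}} .
\end{equation}

\emph{Step 4: the term $\eps^2T$.} Take $n=1$, $\eta=0$ and $h=c\eps^2/(\kappa L)=c\eps^2T/(4L^2)$, with $c$ a small universal constant. If $h<10^3$, then $\eps^2T/L^2\lesssim1\leq\sqrt{TH}/L^{3/2}$, and \eqref{eq:first} already proves the theorem. Otherwise \eqref{eq:h} holds.

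Let $\hat\sigma=1+\zeta$, and let $\hat\phi$ be the constant $1+h\rho$. By Lemma~\ref{lem:graph}(a), $R\zeta$ has variance at most $100\kappa^2h^2\rho$ at each site. With \eqref{eq:trunc}, the right side of \eqref{eq:lossbound} has expectation $\lesssim\iota^3+h\kappa\leq\iota^3+c\eps^2$. This gives admissibility when $c$ is small. Until it reads a spike, the algorithm follows a fixed sequence of sites, so $\PP(\text{output}\in\mathsf S)\leq(M+1)\rho$. Thus \eqref{eq:goal} holds, and $Q\gtrsim h\gtrsim\eps^2T/L^2$.

The theorem follows by choosing whichever of the two chains gives the larger bound.
\end{proof}

\subsection{Non-reversible dynamics and random walks on groups}\label{sec:others}

\begin{proof}[Proof of Theorem~\ref{th:nonrev}]
(i) Run the sampler of Section~\ref{sec:sampler} with $\theta=1$ and no tests, using $B=2+2/\varrho(s)$ on the window $[s,s']$. Now $Y$ is the exact time reversal, so $Y_t\sim\mu_t$ without \textbf{R}. We have $\hat r_t(x)\leq2r_t(x)+2e_t(x)$. Parts (a) and (c) of Lemma~\ref{lem:window} give $(\hat r_t-B)_+\leq2e_t+2\xi/\mu_t$. As before, \eqref{eq:hellinger} bounds the error by $O(\eps+\delta)$. The mean number of rings is at most $2T+N\lesssim T+\ell^2$.

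(ii) Take $\iota,\lambda,\beta$ from \eqref{eq:param} and $k=\lfloor1/(2\lambda)\rfloor$. The states are $o$ and $j,j'$ for $j\in[k]$. The moves are $j'\to j$ at rate $\lambda$, $j\to j+1$ at rate $1$, where $k+1$ stands for $o$, and $o\to j'$ at rate $\beta/k$. Then $\gamma(j')=\gamma(o)\beta/(k\lambda)$ and $\gamma(j)=\gamma(o)\beta j/k$. So $\gamma(o)\geq1-\beta T$ and $\gamma\geq\beta^2$, and every distribution has relative entropy at most $20L$.

Fix a hidden index $i\in[k]$. When $\beta$ is replaced by $0$, the Kolmogorov equation is solved by the probability
\[
m_t(i')=\tfrac12\e^{-\lambda t}(1-\lambda)^{k-i+1},\qquad m_t(j)=\tfrac\lambda2\e^{-\lambda t}(1-\lambda)^{k-j}\quad(i\leq j\leq k),\qquad m_t(o)=1-\tfrac12\e^{-\lambda t}.
\]
Let $\mus=(1-\beta)m_0+\beta\gamma$. Then $\mus(i')\geq1/5$, $\mu_t\geq\beta^3$ and $\tv{\mu_t-m_t}\lesssim\beta T$. In particular $\KL(\mu_T|\gamma)\lesssim\iota^4L$.

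We specify $\hat u$ through the backward rates $\hat q_t=\tilde q\hat u_t$. The rate of $o\to k$ is $m_t(k)/m_t(o)$. The rates of $i\to i'$, and of $j\to j-1$ for $j\neq i$, are $1-\lambda$. All other backward edges have rate $\beta$. An edge contributes $\hat F\,\mathbf h(F/\hat F)$ to $\mathfrak l(t)$, where $F=\mu_t(y)q(y,x)$ and $\hat F=\mu_t(x)\hat q_t(x,y)$.

On the route from $i'$ to $o$, both $F$ and $\hat F$ equal $m_t(y)q(y,x)+O(\beta T)$, and $m_t(y)q(y,x)\geq\iota^5$. The contribution is at most $(F-\hat F)^2/\hat F\lesssim\beta T$. On any other edge, $F,\hat F\lesssim\beta T$ and $\hat F\geq\beta^4$, so the contribution is $\lesssim\beta TL$. Hence $\loss\lesssim\beta T^3L$, and the input is admissible for large $C$.

An evaluation at a state other than $i$ returns a default answer that does not depend on $i$. For uniform $i$, an algorithm making $M$ evaluations therefore outputs $i'$ with probability at most $(M+1)/k$. Stopping a sampler of cost $Q$ if it exceeds $20Q$ evaluations gives $(20Q+1)/k\geq1/5-1/10-1/20$. So $Q\gtrsim k\gtrsim T/L$.
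\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:group}]
We follow \citet{cdpr}. Under \textbf{G}, $\gamma$ is uniform and the transition kernel satisfies $P_t(gx,gy)=P_t(x,y)$. For $0<t<t'$,
\begin{equation}\label{eq:mart}
\E[u_t(X_t,gX_t)\mid X_{t'}=y]=\frac{\sum_x\mu_t(gx)P_{t'-t}(gx,gy)}{\mu_{t'}(y)}=u_{t'}(y,gy).
\end{equation}
The dissipation \eqref{eq:fisher} equals $\mathcal I(t)=\sum_g\nu(g)\E\,\mathbf h(u_t(X_t,gX_t))$. It is non-increasing by Jensen's inequality, so $t\mathcal I(t)\leq\int_0^\infty\mathcal I\leq H$.

Let $c=\delta^2/H$, $t_k=T\e^{-c(k+U)}$ and $k_*=\lceil\ell/c\rceil$, so that $t_{k_*}\leq\delta$. Start from $Y^\star_{t_0}\sim\gamma$. On $[t_{k+1},t_k]$, multiply the state on the left by $g$ at the frozen rate $\nu(g)\hat u_{t_k}(Y^\star_{t_k},gY^\star_{t_k})$. This uses $k_*$ evaluations. Given $U$, Girsanov's theorem and \eqref{eq:mart} bound $\KL(\mu_{t_{k_*}}|\mathrm{Law}(Y^\star_{t_{k_*}}))$ by
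\[
\KL(\mu_{t_0}|\gamma)+\sum_{k<k_*}(t_k-t_{k+1})\,\mathfrak l(t_k)+\sum_{k<k_*}\int_{t_{k+1}}^{t_k}(\mathcal I(t)-\mathcal I(t_k))\dd t .
\]
The first term is at most $\KL(\mu_T|\gamma)+(T-t_0)\mathcal I(t_0)\leq\KL(\mu_T|\gamma)+2cH$. The second has mean at most $c^{-1}(1-\e^{-c})\loss\leq\loss$. The third is at most $\int_0^\infty(\mathcal I(t)-\mathcal I(\e^ct))\dd t\leq cH$. Pinsker's inequality and $\tv{\mu_{t_{k_*}}-\mus}\leq\delta$ complete the proof.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

\emph{The infinite cubic tree.} By the strong Markov property, $R(x,y)=R_0(\alpha/2)^{\dist(x,y)}$ on the tree, and summability forces $\alpha\in(0,1)$. The equation for $R$ off the diagonal gives $(1-\alpha)(2-\alpha)=6\kappa\alpha$. Hence $1-\alpha\leq6\kappa$ and $\alpha\geq2/3$. The rows sum to one, so $R_0=(1-\alpha)/(1+\alpha/2)$. It follows that
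\begin{equation}\label{eq:treea}
\sum_yR(x,y)^2\leq\tfrac52R_0^2\leq90\kappa^2 .
\end{equation}

Let $K=\alpha^{\dist}$. Fix a finite non-empty set $A$, and let $\mathsf T$ be the smallest subtree containing it. Let $A^\circ$ consist of $A$ and the vertices of degree three in $\mathsf T$. Root the tree at a point of $A$, and write $y^-$ for the parent of $y$. A centred Gaussian field of covariance $K$ is generated from a standard Gaussian at the root by
\[
\eta(y)=\alpha\eta(y^-)+\sqrt{1-\alpha^2}\,Z_y ,
\]
with independent standard Gaussians $Z_y$.

Let $w=c_0+Rc_1$ be as in (b), and let $y\notin\mathsf T$. No point of $A$ lies at or below $y$. So $w$ equals $(\alpha/2)^kw(y)$ at each of the $2^k$ descendants of $y$ in generation $k$. The coefficient of $Z_y$ in $\langle w,\eta\rangle$ is therefore
\[
\sqrt{1-\alpha^2}\,\sum_{k\geq0}\alpha^{2k}w(y)=\frac{w(y)}{\sqrt{1-\alpha^2}} .
\]
Taking variances gives $\sum_{y\notin\mathsf T}w(y)^2\leq(1-\alpha^2)\langle w,Kw\rangle\leq12\kappa\langle w,Kw\rangle$. Each $x\in\mathsf T\setminus A^\circ$ has its own child $y\notin\mathsf T$, and $|w(x)|=(2/\alpha)|w(y)|\leq3|w(y)|$. Thus
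\begin{equation}\label{eq:treeb}
\sum_{x\notin A^\circ}w(x)^2\leq120\kappa\,\langle w,Kw\rangle .
\end{equation}

\emph{Finite graphs.} Take a finite connected cubic graph of large girth $\Gamma$ \citep{erdos}, with edge set $\mathsf E$. Consider pairs $(v,z)$, where $v$ is a vertex and $z\in\mathbb Z_2^{\mathsf E}$. For each edge $e=vv'$, join $(v,z)$ to $(v',z+\one_e)$. Let $\V$ be a connected component of the resulting graph. It is cubic, with girth at least $\Gamma$.

For $x=(v,z)$ and $x'=(v',z')$ in $\V$, let $d_1(x,x')$ be the Hamming distance between $z$ and $z'$. Set $K=\alpha^{d_1}$. This is a product of positive semidefinite kernels, one for each edge, so it is positive semidefinite. Clearly $d_1\leq\dist$. The edge set $z+z'$ has boundary $v+v'$ modulo two. If it has fewer than $\Gamma$ edges, it is a forest, hence a single, possibly empty, path from $v$ to $v'$. This path lifts to a path from $x$ to $x'$. Therefore
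\begin{equation}\label{eq:walls}
\min\{d_1,\Gamma\}=\min\{\dist,\Gamma\}.
\end{equation}

Let $A^+$ consist of $A$ and of every vertex from which three non-backtracking paths of length at most $\sqrt\Gamma$, with distinct first edges, lead to $A$. This is increasing in $A$. Consider the union of the non-backtracking paths of length at most $2\sqrt\Gamma$ between points of $A$. For large $\Gamma$, each pair has at most one such path, so the union has at most $M_0^2\sqrt\Gamma<\Gamma$ edges. It is thus a forest with leaves in $A$, and it has at most $|A|$ vertices of degree three. Every point of $A^+\setminus A$ is such a vertex, so $|A^+|\leq2|A|$.

\emph{Passage to the limit.} With $\kappa,\tau,M_0$ fixed, we show that (a) and (b) hold for all large $\Gamma$. The mass of $R(x,\cdot)$ outside the ball of radius $k$ is at most $(1+2\kappa)^{-k}$, on every cubic graph. So (a) follows from \eqref{eq:treea}.

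Suppose that (b) fails along a sequence $\Gamma\to\infty$, with $\|c_0\|^2+\|c_1\|^2=1$. Label the points of $A$. Along a subsequence, $|A|$ is constant, the coefficients converge, and each distance between two points of $A$ is constant or tends to infinity. The set $A$ then splits into clusters, each of which converges to a finite subset of its own copy of the tree. For large $\Gamma$, $A^+$ contains the set $A^\circ$ of each cluster.

By \eqref{eq:walls} and the uniform tail bound on $R$, the quantities $\|w\|^2$ and $\langle w,Kw\rangle$ converge to their counterparts on this disjoint union of trees, where $K$ vanishes between different trees. The values of $w$ on the sets $A^\circ$ converge as well. In the limit,
\[
\sum_{x\notin A^\circ}w(x)^2\geq120\kappa\,(\langle w,Kw\rangle+\tau^2).
\]
This contradicts \eqref{eq:treeb}, summed over the clusters.\qed

\begin{thebibliography}{99}\small

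\bibitem[Arzhantseva et al.(2012)]{ags} G.~Arzhantseva, E.~Guentner and J.~\v Spakula. Coarse non-amenability and coarse embeddings. \emph{Geom. Funct. Anal.} 22, 2012.

\bibitem[Campbell et al.(2022)]{campbell22} A.~Campbell, J.~Benton, V.~De Bortoli, T.~Rainforth, G.~Deligiannidis and A.~Doucet. A continuous time framework for discrete denoising models. \emph{NeurIPS}, 2022.

\bibitem[Campbell et al.(2024)]{campbell24} A.~Campbell, J.~Yim, R.~Barzilay, T.~Rainforth and T.~Jaakkola. Generative flows on discrete state-spaces. \emph{ICML}, 2024.

\bibitem[Chen et al.(2026)]{settling} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang and M.~S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

\bibitem[Chen and Wang(2026)]{chenwang} S.~Chen and L.~Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.

\bibitem[Chen and Ying(2024)]{chenying} H.~Chen and L.~Ying. Convergence analysis of discrete diffusion model: exact implementation through uniformization. arXiv:2402.08095.

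\bibitem[Conforti et al.(2025)]{cdpr} G.~Conforti, A.~Durmus, L.-T.-N. Pham and G.~Raoul. Non-asymptotic convergence of discrete diffusion models: masked and random walk dynamics. arXiv:2512.00580.

\bibitem[Dmitriev et al.(2026a)]{dhw1} D.~Dmitriev, Z.~Huang and Y.~Wei. Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008.

\bibitem[Dmitriev et al.(2026b)]{dhw2} D.~Dmitriev, Z.~Huang and Y.~Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554.

\bibitem[Erd\H{o}s and Sachs(1963)]{erdos} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Univ. Halle} 12, 1963.

\bibitem[Foresti et al.(2026)]{foresti} A.~Foresti, M.~Bounoua, G.~Franzese, L.~Ambrogioni and P.~Michiardi. Improved sampling schedules for discrete diffusion models. arXiv:2602.06849.

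\bibitem[Gourevitch et al.(2026)]{gourevitch} S.~Gourevitch, Y.~Janati, E.~Moulines, E.~P. Xing, A.~Durmus and G.~Zanella. An ODE-based sampler for discrete diffusion models. arXiv:2610.40618.

\bibitem[Jacod and Shiryaev(2003)]{js} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Second edition, Springer, 2003.

\bibitem[Kabanov et al.(1986)]{kls} Yu.~M. Kabanov, R.~Sh. Liptser and A.~N. Shiryaev. On the variation distance for probability measures defined on a filtered space. \emph{Probab. Theory Related Fields} 71, 1986.

\bibitem[Lewis and Shedler(1979)]{lewis} P.~A.~W. Lewis and G.~S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. \emph{Naval Res. Logist. Quart.} 26, 1979.

\bibitem[Lou et al.(2024)]{lou24} A.~Lou, C.~Meng and S.~Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. \emph{ICML}, 2024.

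\bibitem[Ostrovskii(2012)]{ostrovskii} M.~I. Ostrovskii. Low-distortion embeddings of graphs with large girth. \emph{J. Funct. Anal.} 262, 2012.

\bibitem[Pham et al.(2025)]{pham} L.-T.-N. Pham, D.~Shariatian, A.~Ocello, G.~Conforti and A.~Durmus. Bit-level discrete diffusion with Markov probabilistic models. arXiv:2502.07939.

\bibitem[Ren et al.(2024)]{ren} Y.~Ren, H.~Chen, G.~M. Rotskoff and L.~Ying. How discrete and continuous diffusion meet. arXiv:2410.03601.

\bibitem[Shiraishi et al.(2018)]{shiraishi} N.~Shiraishi, K.~Funo and K.~Saito. Speed limit for classical stochastic processes. \emph{Phys. Rev. Lett.} 121, 2018.

\bibitem[Xun and Price(2026)]{xunprice} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

\bibitem[Yuan et al.(2026)]{yuan} W.~Yuan, S.~Jeong and A.~Aghazadeh. On the error-correcting effects of stochasticity in discrete diffusion. arXiv:2605.26582.

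\bibitem[Zhang et al.(2023)]{zhang} P.~Zhang, H.~Yin, C.~Li and X.~Xie. Formulating discrete probability flow through optimal transport. arXiv:2311.03886.

\end{thebibliography}
\end{document}
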